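# How many bids does an optimal strategy use? A cube-root law for day-ahead electricity markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Stochastic Bidding Problem, a price-making generation company places bids against $N$ scenarios of demand and competitor bids. De Boeck et al. bound its value by a relaxation, SBP-R, that allows any number of bids. Their optimal solutions contain about ten bids, even when the scenarios hold tens of thousands of competitor bids. We determine how this number grows with $N$.

It can be linear in $N$. Suppose, however, that the scenarios are independent draws in which residual demand and its inverse have positive Lipschitz densities and the corners of the residual demand curve have bounded density. Under two mild conditions on the generators, we prove that with high probability some optimal solution has at most $N^{1/3+o(1)}$ bids. If the expected profit also has a nondegenerate maximizer with a sloped part, every optimal solution has at least $N^{1/3-o(1)}$ bids. Under the assumptions of the upper bound, bidding every generator at full capacity loses $O(\Delta^2+\sqrt{\Delta/N}\log^2N)$, where $\Delta$ is the largest generator's share of capacity.

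*Keywords:* Electricity markets, Strategic bidding, Sample average approximation, Smoothed analysis, Convex minorants

## 1. Introduction

A Generation Company (GC) in a day-ahead market describes its supply by a list of price–quantity bids. Large companies influence the spot price, and they must bid before seeing the offers of their competitors. A common approach is to generate scenarios and maximize the average profit over them. Since market rules limit the length of the list, it matters how many bids the resulting strategy needs.

Fampa et al. (2008) formulate this Stochastic Bidding Problem (SBP) with one bid per generator and study the variant SBP-Q, in which quantities are fixed at capacity. De Boeck et al. (2025) prove both problems strongly NP-hard. They introduce the relaxation SBP-R, in which the number of bids is free, and solve it in polynomial time. Their experiments show that this freedom is hardly used. With 400 scenarios of 108 competitor bids each, an optimal solution has 10.6 bids on average.

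Other studies treat the number of bids as a constraint or a cost. Anderson & Philpott (2002) derive optimality conditions for offer curves under a known distribution. Neame et al. (2003) optimize the offer of a price taker with a given number of steps. Kastl (2011, 2012) observes that bidders in treasury auctions use few steps and shows that the loss from using $K$ steps decays quadratically in $K$. Work on learning to bid, such as Potfer et al. (2024), bounds regret. To our knowledge, the number of bids in the optimum for sampled scenarios has not been studied.

The closest mathematical results come from statistics. Isotonic estimators of a strictly monotone function have about $N^{1/3}$ jumps (Meyer & Woodroofe, 2000; Groeneboom, 2011). Those results count the vertices of one convex hull. They do not apply directly to SBP-R, whose objective is nonconcave and involves two families of random walks, selected by the bidding curve itself.

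In this paper we show that the exponent for SBP-R is nevertheless $1/3$. We assume independent, identically distributed scenarios satisfying the density conditions (A1) and (A2) below, and generators satisfying (A3). The density conditions hold for arbitrary bounded data after Gaussian shocks to demand and to the price level. With high probability, the following statements hold.

- Some optimal solution has at most $N^{1/3}e^{O(\sqrt{\log N\log\log N})}$ bids (Theorem 9). This main result requires neither concavity nor uniqueness of the maximizer of the expected profit.
- Under an additional nondegeneracy condition (R), every optimal solution has $\Omega(N^{1/3}/\log^{4/3}N)$ bids (Theorem 10).
- The gap between SBP-R and SBP-Q is $O(\Delta^2+\sqrt{\Delta/N}\log^2N)$. Under (R), it is of exact order $m^{-2}$ for $m$ equal generators when $m$ is below a small multiple of $N^{1/3}/\log^{4/3}N$ (Theorem 11).

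Section 2 presents the model. Section 3 develops the framework and proves the three theorems. Section 4 compares them with published experiments, and Section 5 concludes.

## 2. The bidding problem with sampled scenarios

### 2.1. Problem description

We choose units so that total capacity is 1, the lowest production cost is 0 and the price cap is 1. Competitor prices may be negative in these units. Generator $j\in\{1,\dots,m\}$ has capacity $\bar q_j$ and unit cost $c_j$, with $0=c_1\le\dots\le c_m\le1$. Let $\bar Q_j=\bar q_1+\dots+\bar q_j$ and $\Delta=\max_j\bar q_j$. The marginal cost is $c(q)=c_j$ for $\bar Q_{j-1}<q\le\bar Q_j$, and $c(0)=0$.

There are $N$ equally weighted scenarios. Scenario $s$ has a demand $d_s\ge0$ and competitor bids $(\tilde\pi^s_i,\tilde q^s_i)$ whose total quantity exceeds $d_s$. Its residual demand and inverse residual demand are

$$r^s(p)=d_s-\sum_{i:\,\tilde\pi^s_i<p}\tilde q^s_i,\qquad y^s(q)=\max\{p\le1:r^s(p)\ge q\},$$

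with $\max\emptyset=-\infty$. The *corners* of the scenario are the points $(r^s(p),p)$ and $(r^s(p+),p)$, where $p$ is a competitor price.

A solution of SBP-R consists of $K$ bids with prices $0\le\pi_1<\dots<\pi_K\le1$ and cumulative quantities $0<Q_1<\dots<Q_K=1$. Requiring $Q_K=1$ costs nothing, because spare capacity can be offered at the cap. Let $Q(p)$ be the quantity offered at prices at most $p$, and let $P(q)=\min\{p:Q(p)\ge q\}$. We identify the solution with its graph $\gamma$, a monotone *staircase* from $(0,0)$ to $(1,1)$ in the $(q,p)$ plane.

We use the clearing rule of De Boeck et al. (2025). The spot price and the quantity sold are

$$\pi^s=\min\{p:Q(p)>r^s(p+)\},\qquad x^s=\min\{Q(\pi^s),r^s(\pi^s)\}.$$

The profit is $\pi^sx^s-\int_0^{x^s}c(q)\,dq$, and $F(\gamma)$ denotes its average over the scenarios. Their Proposition 8 shows that $F$ attains its maximum $z^R$. **Let $K_N$ be the least number of bids in an optimal solution.**

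In SBP each generator places one bid, and it produces whatever is sold of that bid. In SBP-Q each bid is for the generator's full capacity. The optimal values satisfy $z^Q\le z^{SBP}\le z^R$.

Without assumptions, $K_N$ can be linear in $N$. Take zero costs, and give scenario $s$ the demand $t_s=s/N$ and one competitor bid of quantity 2 at price $t_s$. Its profit is at most $t_s^2$, with equality exactly when $(t_s,t_s)\in\gamma$. Some staircase contains all these points, but a staircase with $K$ bids contains at most $2K$ of them. Hence $K_N\ge N/2$.

### 2.2. Assumptions

From now on the scenarios are independent and identically distributed. We fix $\kappa\ge1$ and assume the following.

**(A1)** A scenario has at most $\kappa$ competitor bids. For $p\in[0,1)$, the law of $r^s(p)$ restricted to $(0,1]$ has a density $f(\cdot,p)$. For $q\in(0,1]$, the law of $y^s(q)$ restricted to $[0,1)$ has a density $g(q,\cdot)$. The functions $f$ and $g$ are $\kappa$-Lipschitz on the unit square, with values in $[1/\kappa,\kappa]$.

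**(A2)** A scenario has a corner in a rectangle $R\subseteq(0,1]\times[0,1)$ with probability at most $\kappa\,\mathrm{area}(R)$.

**(A3)** We have $\bar q_j\ge1/N$ for all $j$, and $c(q)\le\kappa q$ for all $q$.

Every fixed set of generators satisfies (A3) for suitable $\kappa$ and large $N$. The assumption also allows $m$ to grow with $N$.

*Gaussian shocks.* Draw a base scenario from any law with bounded data, a bounded number of bids, and total competitor quantity bounded away from zero. Add a Gaussian shock $\xi$ to the demand and an independent Gaussian shock $\eta$ to all prices. Truncate demand at 0 and prices at the cap, and add a large bid at the cap.

Let $d^0$ be the base demand, and let $G(p)$ be the base quantity offered below $p$. Writing $\varphi_\xi,\varphi_\eta$ for the shock densities and $\pi$ for the distinct base prices,

$$f(q,p)=\mathbb E\,\varphi_\xi\big(q-d^0+G(p-\eta)\big),\qquad g(q,p)=\mathbb E\sum_\pi\varphi_\eta(p-\pi)\,\mathbf 1\{G(\pi)\le d^0+\xi-q<G(\pi+)\}.$$

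Both functions are Lipschitz and bounded away from zero on the square. Each corner in the square is a base corner translated by $(\xi,\eta)$. Thus (A1) and (A2) hold.

Throughout, $C$ denotes a constant depending only on $\kappa$, which may change from line to line. We take $N$ large in terms of $\kappa$.

### 2.3. Profit of a staircase

The following is a sample version of the line integral of Anderson & Philpott (2002), who also introduced the function $Z$. Define

$$H(q,p)=\frac1N\sum_s(y^s(q)-c(q))\,\mathbf 1\{0\le y^s(q)<p\},\qquad V(q,p)=\frac1N\sum_sr^s(p)\,\mathbf 1\{0<r^s(p)<q\}.$$

**Lemma 1.** *Up to terms independent of $\gamma$, the sample profit and its expectation $\bar F$ are*

$$F(\gamma)=-\int_\gamma(H\,dq+V\,dp),\qquad \bar F(\gamma)=\int_0^1\!\!\int_0^{Q(p)}Z(q,p)\,dq\,dp,\tag{1}$$

*where $Z(q,p)=(p-c(q))\,g(q,p)-q\,f(q,p)$.*

*Proof.* Fix a scenario and drop its index. Since $x=\max_p\min\{Q(p),r(p)\}$, unit $q$ is sold exactly when $P(q)\le y(q)$. For $p\neq\pi$, we have $p>\pi$ exactly when $r(p)<Q(p)$, and in that case $r(p)\le x$. Therefore $\int_0^x(y(q)-\pi)\,dq=\int_\pi^1r(p)^+dp$, and the profit equals

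$$\int_0^1(y(q)-c(q))\mathbf 1\{y(q)\ge P(q)\}\,dq-\int_0^1r(p)\mathbf 1\{0<r(p)<Q(p)\}\,dp.\tag{2}$$

Averaging over the scenarios gives the first formula, and taking expectations gives the second. □

The second formula defines $\bar F$ for every nondecreasing $P$, whether or not it is a staircase.

## 3. A convex minorant framework

In a small rectangle, SBP-R is nearly solved by merging the convex minorants of two random walks. An optimal staircase must then stay close to the few places where the walks approach their minorants. This splits it into a few much smaller pieces, and we repeat the argument on each piece.

| Notation | Definition |
|---|---|
| $L$ | $\log^2N$ |
| $T$ | $\exp\sqrt{\log N\log\log N}$ |
| $\varepsilon$ | $N^{-1/3}/T$ |
| $\check W$ | Greatest convex minorant of $W$ on the interval considered |

Table 1: Notation for Section 3.

### 3.1. Fluctuations of the scenarios

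For grid values $p\in\{0,\frac1N,\dots,\frac{N-1}N\}$ and $q\in\{\frac1N,\dots,1\}$, and integers $0\le t\le N$, put

$$W^r_p(t)=\#\{s:0<r^s(p)\le t/N\}-N\!\int_0^{t/N}\!f(u,p)\,du,$$

$$W^y_q(t)=\#\{s:0\le y^s(q)<t/N\}-N\!\int_0^{t/N}\!g(q,u)\,du.$$

Interpolate linearly between integers. Let $\mathcal W$ consist of these $2N$ walks and their negatives.

Counts along different lines are compared through one observation. If exactly one of $r^s(p)$ and $r^s(p')$ lies in an interval $I$, then scenario $s$ has a corner in $I\times[p,p']$. The symmetric statement holds for $y^s$.

We first need a standard type of persistence estimate. The use of positive correlation in its proof follows Denisov et al. (2018).

**Lemma 2.** *Let $X_t=\xi_1+\dots+\xi_t$, where the $\xi_i$ are independent and each is plus or minus a centered Poisson variable with parameter in $[1/\kappa,\kappa]$. For $\theta\ge L$, $\lambda\ge0$ and $1\le u\le N$,*

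$$\Pr(X_t\ge-\theta-\lambda t\text{ for all }t\le u)\le C\theta\,(u^{-1/2}+\lambda).$$

*Proof.* Let $\tau$ be the first time the inequality fails, and put $\rho_t=\Pr(\tau>t)$ and $\mu=\max_{1\le t\le u}\rho_t\sqrt t$. The second and fourth moments give $\mathbb EX_t^+\ge\nu\sqrt t$ for some $\nu=\nu(\kappa)\in(0,1)$.

Increasing functions of independent variables are nonnegatively correlated (Harris, 1960). Hence $\mathbb E[X_t^+;\tau>t]\ge\nu\rho_t\sqrt t$.

Let $Y_t=X_t+\theta+\lambda t$. On $\{\tau>t\}$ we have $Y_t\ge X_t^+$. On $\{\tau\le t\}$ we have $Y_\tau\ge-\max_{i\le u}|\xi_i|$, and this maximum has expectation at most $L$. Optional stopping gives, for $t\le u$,

$$\nu\rho_t\sqrt t\le\theta+L+\lambda\,\mathbb E\min(\tau,t)\le2\theta+\lambda(1+2\mu\sqrt u).$$

If $\lambda\sqrt u\le\nu/4$, this yields $\mu\le6\theta/\nu$. Otherwise apply that case with $\lfloor(\nu/4\lambda)^2\rfloor$ in place of $u$. If this integer is zero, the claim is trivial. □

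For integers $1\le h\le n\le N$, call $t$ an *$(n,h)$-valley* of $W$ if $t$ is a multiple of $h$, $[t-n,t+n]\subseteq[0,N]$, and

$$W(t')\ge W(t)-5L\big(\sqrt h+|t'-t|/\sqrt n\big)\qquad\text{whenever }|t'-t|\le n.$$

**Lemma 3.** *With probability at least $1-N^{-2}$, the following hold for all $W\in\mathcal W$.*

*(E1) $|W(t)-W(t')|\le L\sqrt{1+|t-t'|}$ for all $t,t'\in[0,N]$.*

*(E2) For every rectangle $R$ with vertices on the grid of mesh $1/N$, at most $2\kappa N\,\mathrm{area}(R)+L$ scenarios have a corner in $R\cap((0,1]\times[0,1))$.*

*(E3) For all $h\le n$, every interval of length $n$ contains at most $L^6$ $(n,h)$-valleys of $W$.*

*Proof.* For integers $t\ne t'$, Bernstein's inequality gives $|W(t)-W(t')|\le\frac L3\sqrt{|t-t'|}$ except with probability $2e^{-L/C}$. A union bound and interpolation give (E1). The same inequality and (A2) give (E2).

For (E3), let the number of scenarios be Poisson with mean $N$. The increments of $W$ are then independent and as in Lemma 2. The number of scenarios equals $N$ with probability at least $1/(3\sqrt N)$, so returning to the original model multiplies failure probabilities by at most $3\sqrt N$.

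Fix $W,n,h$ and let $k=\lceil L\rceil$. Consider multiples $t_1<\dots<t_k$ of $h$ with $t_k-t_1\le n$, and write $t_{i+1}-t_i=hv_i$. Suppose they are all valleys. Then the walk satisfies a persistence condition for $\lfloor hv_i/2\rfloor$ steps forward from $t_i$, and another for as many steps backward from $t_{i+1}$.

These conditions involve disjoint sets of increments. By Lemma 2, and since $hv_i\le n$, each has probability at most $CL^2/\sqrt{v_i}$. The expected number of such $k$-tuples of valleys is therefore at most

$$(N+1)\Big(\sum_{v\le N}CL^4/v\Big)^{k-1}\le(N+1)(CL^4\log N)^k.$$

If (E3) fails, there are at least $(L^6/k)^k\ge(L^5/2)^k$ such tuples. By Markov's inequality this has probability at most $(N+1)e^{-k}$. A union bound over $W,n,h$ completes the proof. □

Let $\mathcal E$ be the event of Lemma 3. **All remaining arguments are deterministic on $\mathcal E$.** By (E1), a grid cell of length $1/N$ on a grid line contains at most $CL$ of the counted values. Rounding endpoints to the grid therefore changes a count by at most $CL$.

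**Lemma 4.** *Let $W\in\mathcal W$, let $I\subseteq[0,N]$ be a closed interval, and let $h\ge1$ be an integer. The set $\{t\in I:W(t)-\check W(t)\le\sqrt h\}$ can be covered by at most $L^7$ closed intervals of length $h$.*

*Proof.* Eight intervals cover the points within $4h$ of an end of $I$. Let $t$ be a point of the set at distance $\delta>4h$ from the nearer end. Choose a power of two $n$ with $\delta/4<n\le\delta/2$, so that $n>h$.

If $\lambda$ is a subgradient of $\check W$ at $t$, then

$$W(t')\ge W(t)-\sqrt h+\lambda(t'-t)\qquad(t'\in I).$$

Taking $t'=t\pm n$ and using (E1) gives $|\lambda|\le2L/\sqrt n$. Put $\hat t=h\lfloor t/h\rfloor$. By (E1), $|W(t)-W(\hat t)|\le2L\sqrt h$. Substituting both bounds in the display shows that $\hat t$ is an $(n,h)$-valley.

For a given $n$, these valleys lie within $5n$ of an end of $I$, so (E3) allows at most $10L^6$ of them. There are $O(\log N)$ values of $n$. The intervals $[\hat t,\hat t+h]$ complete the cover. □

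**Lemma 5.** *If the area between two staircases $\gamma$ and $\gamma'$ is $D$, then*

$$\big|(F-\bar F)(\gamma)-(F-\bar F)(\gamma')\big|\le CL\sqrt{1+ND}/N.$$

*Proof.* Fix $q\in(0,1]$ and let $M(p)=\#\{s:0\le y^s(q)<p\}-N\int_0^pg(q,u)\,du$. Let $\hat q=\lceil Nq\rceil/N$. By (E2) and (A1), $M(p)$ differs from $W^y_{\hat q}(Np)$ by at most $CL$. Hence

$$|M(p')-M(p)|\le CL\sqrt{1+N|p'-p|}.$$

The increment of $N(H-\mathbb EH)(q,\cdot)$ from $p$ to $p'$ is $\int_{[p,p')}(u-c(q))\,dM(u)$. Integration by parts gives the same bound for it, with a larger constant. The increments of $N(V-\mathbb EV)(\cdot,p)$ are treated symmetrically.

Now use (1), Jensen's inequality and $\int|P-P'|\,dq=\int|Q-Q'|\,dp=D$. □

### 3.2. An upper bound on the number of bids in SBP-R

We first treat the case where the coefficient of $dq$ in the line integral depends only on $p$, and that of $dp$ only on $q$. The argument is the rule of merging by slopes, familiar from the scheduling of two chains of jobs (Sidney, 1975).

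**Lemma 6.** *Let $A$ and $B$ be continuous piecewise linear functions on closed intervals $I$ and $J$. For a staircase $\beta$ joining the lower left and upper right vertices of $I\times J$, put $\Phi(\beta)=\int_\beta(B(p)\,dq+A(q)\,dp)$. There is such a staircase $\beta'$ for which every $\beta$ satisfies*

$$\Phi(\beta)-\Phi(\beta')\ge\int_\beta\big((B-\check B)\,dq+(A-\check A)\,dp\big).$$

*Proof.* Define $\check\Phi$ in the same way from $\check A$ and $\check B$. Up to a constant, $\check\Phi(\beta)$ is the integral of $\check B'(p)-\check A'(q)$ over the region below $\beta$.

The set where this integrand is negative is closed under increasing $q$ and decreasing $p$. It is thus the region below a staircase $\beta'$, which minimizes $\check\Phi$.

The vertical segments of $\beta'$ lie over breakpoints of $\check A$ or ends of $I$, where $A=\check A$. Likewise $B=\check B$ on its horizontal segments. Hence $\Phi(\beta')=\check\Phi(\beta')\le\check\Phi(\beta)$. □

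Fix an optimal staircase $\gamma$ with $K_N$ bids. An *arc* is a closed connected subset of $\gamma$. If its bounding box is $I\times J$, its *width* is $a=N|I|$ and its *height* is $b=N|J|$. It *contains* bid $k$ if it contains the point $(Q_k,\pi_k)$.

**Lemma 7.** *An arc contains at most $C(\min\{a,b\}+L^2)$ bids.*

*Proof.* Call a quantity critical if it equals $0$, some $\bar Q_j$, or $r^s(p)$ for some $s$ and $p\in[0,1)$. Between consecutive critical quantities, $H(q,p)$ does not depend on $q$, and neither does $V(q,p)$ for $p<1$.

Suppose that $Q_k<Q_{k+1}$ lie in the same open gap between critical quantities. By (1), $F$ is affine in $Q_k$ on an interval that extends from just below $Q_k$ to $Q_{k+1}$. By optimality it is constant there. Raising $Q_k$ to $Q_{k+1}$ then removes a bid at no loss, contradicting minimality. So each gap holds at most one $Q_k$.

A scenario contributes a positive critical quantity to $I$ only if $r^s(0)\in I$ or it has a corner in $I\times[0,1)$. By (E1) and (E2), at most $C(a+L^2)$ scenarios do so, and each contributes at most $\kappa+1$ values. By (A3), $I$ contains at most $a+1$ of the $\bar Q_j$. This proves the bound in terms of $a$.

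For the bound in terms of $b$, call a price critical if it equals $0$, $1$ or some $y^s(q)$ with $q\in(0,1]$. Two bid prices in one gap can be merged in the same way. The critical prices in $J$ are counted using the line $q=1$. □

We next cut $\gamma$ into arcs on which the weights in $H$ and $V$ are almost constant. The function $\omega(q,p)=q+p+c(q)$ increases strictly along $\gamma$ and is at most 3. For $i\ge0$, put $\omega_i=(1+\varepsilon)^i/N$, and let $\gamma_i$ be the closure of the part of $\gamma$ where $\omega_i\le\omega<\omega_{i+1}$.

At most $C\varepsilon^{-1}\log N$ of these arcs are nonempty. They cover $\gamma$, except for an initial arc of width at most 1. On $\gamma_i$, both $q$ and $p$ vary by at most $\varepsilon\omega_i\le3\varepsilon$. So does $c(q)$, if the leftmost abscissa is excluded.

**Proposition 8.** *Let $\beta\subseteq\gamma_i$ be an arc with $\min\{a,b\}\ge L^2T^3$. Then $\beta$ is a union of at most $3L^7$ arcs, each with a product of width and height at most $Cab/T$.*

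*Proof.* Let the bounding box be $I\times J=[q_-,q_+]\times[p_-,p_+]$. Put $w_A=q_+>0$ and $w_B=p_+-c(q_+)$, which may have either sign. We have $\omega(q_+,p_+)=w_A+w_B+2c(q_+)$, so (A3) gives

$$\omega_i/C\le w_A+|w_B|\le C\omega_i.\tag{3}$$

STEP 1: *Approximation by two walks.* Let $\hat p=\lfloor Np_-\rfloor/N$ and $\hat q=\lceil Nq_+\rceil/N$. Define

$$A(q)=w_A\big[f(q_-,p_-)N(q-q_-)+W^r_{\hat p}(Nq)-W^r_{\hat p}(Nq_-)\big],$$

$$B(p)=w_B\big[g(q_-,p_-)N(p-p_-)+W^y_{\hat q}(Np)-W^y_{\hat q}(Np_-)\big].$$

For $(q,p)\in I\times J$ with $p<1$, the quantity $N(V(q,p)-V(q_-,p))$ is the sum of the positive values $r^s(p)$ lying in $[q_-,q)$. We estimate the number of terms in this sum.

- Replacing $p$ by $\hat p$ changes the number by at most $C(\varepsilon a+L)$, by (E2) and $b\le3\varepsilon N$.
- Replacing the density by $f(q_-,p_-)$ changes the mean by at most $C\varepsilon a$.
- Rounding the endpoints to the grid costs at most $CL$.

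The number of terms is therefore $A(q)/w_A+O(\varepsilon a+L)$. By (E1) and $a\ge L^2$, it is at most $Ca$. Each term is within $\varepsilon\omega_i$ of $w_A$. Consequently,

$$\big|N(V(q,p)-V(q_-,p))-A(q)\big|\le e_A:=C(\varepsilon\omega_ia+w_AL).$$

For $q>q_-$, each weight $y^s(q)-c(q)$ with $y^s(q)\in J$ is within $2\varepsilon\omega_i$ of $w_B$. The same argument gives

$$\big|N(H(q,p)-H(q,p_-))-B(p)\big|\le e_B:=C(\varepsilon\omega_ib+|w_B|L).$$

STEP 2: *Use of optimality.* Replacing $\beta$ by the staircase $\beta'$ of Lemma 6 cannot increase $F$. The integrals of $H(q,p_-)\,dq$ and $V(q_-,p)\,dp$ are the same along both staircases. Thus $\Phi(\beta)-\Phi(\beta')\le2(e_A|J|+e_B|I|)$, and Lemma 6 gives

$$N\int_\beta\big((B-\check B)\,dq+(A-\check A)\,dp\big)\le C\big(\varepsilon\omega_iab+w_ALb+|w_B|La\big).\tag{4}$$

Put $\sigma_A=w_Ab\sqrt a$, $\sigma_B=|w_B|a\sqrt b$ and $\sigma=\max\{\sigma_A,\sigma_B\}>0$. By (3) and $a,b\le3\varepsilon N$,

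$$\varepsilon\omega_iab\le C\varepsilon\big(\sigma_A\sqrt a+\sigma_B\sqrt b\big)\le C\sigma\sqrt{\varepsilon^3N}=C\sigma T^{-3/2}.$$

Also $w_ALb=\sigma_AL/\sqrt a\le\sigma T^{-3/2}$, and likewise $|w_B|La\le\sigma T^{-3/2}$. The right side of (4) is therefore at most $C\sigma T^{-3/2}$.

STEP 3: *Splitting.* Suppose that $\sigma=\sigma_A$, and let $W=W^r_{\hat p}$ on $[Nq_-,Nq_+]$. Adding an affine function does not change the distance to the convex minorant, so $(A-\check A)(q)=w_A(W-\check W)(Nq)$. Both integrands in (4) are nonnegative. Hence

$$N\int_\beta(W-\check W)(Nq)\,dp\le Cb\sqrt a\,T^{-3/2}.$$

Take $h=\lceil a/T\rceil$. By Markov's inequality, the vertical segments of $\beta$ on which $W-\check W>\sqrt h$ have total height at most $Cb/T$. By Lemma 4, all other vertical segments lie over at most $L^7$ closed intervals of width $h$.

The arcs over these intervals have width at most $2a/T$. The closures of the parts over the gaps between them have height at most $Cb/T$. There are at most $2L^7+1$ arcs in all.

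If $\sigma=\sigma_B$, exchange the coordinates and use $W=\operatorname{sign}(w_B)W^y_{\hat q}\in\mathcal W$. □

**Theorem 9.** *Under (A1)–(A3), with probability at least $1-N^{-2}$,*

$$K_N\le N^{1/3}\exp\big(C\sqrt{\log N\log\log N}\big).$$

*Proof.* Start from the arcs $\gamma_i$, and repeatedly apply Proposition 8 to every arc with $\min\{a,b\}\ge L^2T^3$. Initially $ab\le N^2$, and each round divides this product by at least $T/C$. The process therefore stops after

$$t\le\lceil2\log N/\log(T/C)\rceil=O\big(\sqrt{\log N/\log\log N}\big)$$

rounds. It leaves at most $C\varepsilon^{-1}(3L^7)^t\log N$ arcs. By Lemma 7, each of them, and also the initial arc, contains at most $CL^2T^3$ bids. Thus

$$K_N\le CN^{1/3}\,T^4L^2\,(3L^7)^t\log N.$$

Since $\log(3L^7)=O(\log\log N)$, the claim follows. □

Each bid boundary cuts at most one generator. So $z^R$ is attained by a strategy in which all but $N^{1/3+o(1)}$ generators are offered whole, at a single price.

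### 3.3. A matching lower bound

For the lower bound, we assume that the true distribution calls for a sloped bidding curve.

**(R)** There is a nondecreasing $P^*:[0,1]\to[0,1]$ such that $\bar F(P^*)-\bar F(P)\ge\|P-P^*\|_1^2/\kappa$ for every staircase $P$. Moreover, on some interval of length $1/\kappa$, we have $P^*(q')-P^*(q)\ge(q'-q)/\kappa$ for $q<q'$.

Here is a sufficient condition, after enlarging $\kappa$. Suppose that, for some $\delta>0$, the markup term $qf/g$ increases in $q$ at rate at least $\delta$ and in $p$ at rate at most $1-\delta$. Then $Z/g=p-c(q)-qf/g$ increases in $p$ and decreases in $q$, both at rate at least $\delta$. Let $P^*(q)$ be its zero, truncated at 1. Then (1) gives a loss of at least $\frac{\delta}{2\kappa}\int(P-P^*)^2$. By (A1) and (A3), $P^*$ is below 1 on an initial interval, where it has the required slope.

For example, let demand be uniform on $[0,2]$. Let one competitor offer one unit at an independent uniform price in $[0,1]$, and add a large bid at the cap. Then (A1) and (A2) hold with $f=g=1/2$, and (R) holds with $P^*(q)=\min\{1,q+c(q)\}$.

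The proof below combines the usual rate argument for empirical maximizers (Kim & Pollard, 1990) with the quadratic loss of step bids (Kastl, 2012).

**Theorem 10.** *Under (A1)–(A3) and (R), with probability at least $1-N^{-2}$, every optimal solution $\gamma$ of SBP-R has at least $N^{1/3}/(C\log^{4/3}N)$ bids and satisfies*

$$\bar F(P^*)-\bar F(\gamma)\le CN^{-2/3}\log^{8/3}N.$$

*In particular, $K_N=N^{1/3+o(1)}$ with that probability.*

*Proof.* Let $\gamma$ be any staircase with $K$ bids, and put $D=\|P-P^*\|_1$. Its bids divide the interval in (R) into at most $K$ pieces. A piece of length $\ell$ contributes at least $\ell^2/(4\kappa)$ to $D$. By the Cauchy–Schwarz inequality,

$$D\ge\frac1{4\kappa^3K}.\tag{5}$$

Choose a staircase $\gamma'$ within area $1/N$ of $P^*$. Since $Z$ is bounded, $\bar F(\gamma')\ge\bar F(P^*)-C/N$. Lemma 5 and $z^R\ge F(\gamma')$ give

$$z^R-F(\gamma)\ge\bar F(P^*)-\bar F(\gamma)-CL\sqrt{1+ND}/N.\tag{6}$$

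If $\gamma$ is optimal, then (6) and (R) imply $D^2/\kappa\le CL\sqrt{1+ND}/N$. Hence $D\le C(L^2/N)^{1/3}$. Substitution in (5) and (6) proves the two bounds. Theorem 9 holds on the same event $\mathcal E$, which gives the last statement. □

### 3.4. The gap to SBP-Q

The same estimates bound the gap that De Boeck et al. (2025) use to certify their solutions.

**Theorem 11.** *Under (A1)–(A3), with probability at least $1-N^{-2}$,*

$$z^R-z^Q\le C\big(\Delta^2+\sqrt{\Delta/N}\,\log^2N\big).$$

*If (R) also holds and $m\le N^{1/3}/(C\log^{4/3}N)$, then on the same event $z^R-z^Q\ge z^R-z^{SBP}\ge1/(Cm^2)$.*

*Proof.* Let $\gamma$ be optimal for SBP-R, and let $U$ be uniform on $(0,1]$. Offer all of generator $j$ at price $P(\bar Q_{j-1}+U\bar q_j)$, and call the resulting staircase $\gamma_U$.

These prices are nondecreasing in $j$, so the profit in SBP-Q is $F(\gamma_U)$. If a price is below cost, we may raise it to cost. By (2), this does not lower the profit. Thus $z^Q\ge F(\gamma_U)$.

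If $Q(p)\in[\bar Q_{j-1},\bar Q_j]$, then $Q_U(p)$ is an endpoint of that interval and has mean $Q(p)$. The function $Z(\cdot,p)$ is $C$-Lipschitz inside the interval. By (1) and Taylor's formula,

$$\mathbb E_U\bar F(\gamma_U)\ge\bar F(\gamma)-C\Delta^2.$$

The area between $\gamma$ and $\gamma_U$ is at most $\Delta$, and $\Delta\ge1/N$. Lemma 5 now gives the upper bound.

For the lower bound, take a solution of SBP and offer its spare capacity at the cap. This gives a staircase $\gamma$ with at most $m+1$ bids, and $F(\gamma)$ is at least the solution's profit. By (5), $D\ge1/(8\kappa^3m)$. In the stated range of $m$, the last term in (6) is at most $D^2/(2\kappa)$. By (R), $z^R-F(\gamma)\ge D^2/(2\kappa)$. □

For $m$ equal generators in that range, $\Delta=1/m$ and the first term of the upper bound dominates. Under (R), both gaps are then of exact order $m^{-2}$.

## 4. Comparison with previous numerical results

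Table 2 takes the average numbers of bids in SBP-R from Table 7 of De Boeck et al. (2025) and divides them by $N^{1/3}$.

| $N$ | 50 | 100 | 150 | 200 | 250 | 300 | 350 | 400 |
|---|---|---|---|---|---|---|---|---|
| bids | 6.6 | 8.0 | 7.8 | 10.4 | 10.6 | 11.2 | 12.6 | 10.6 |
| bids$/N^{1/3}$ | 1.79 | 1.72 | 1.47 | 1.78 | 1.68 | 1.67 | 1.79 | 1.44 |

Table 2: Published numbers of bids on instances based on Brazilian data, with ten generators.

The ratio stays between 1.4 and 1.8 while $N$ grows eightfold. Their reported gaps also tend to decrease with both $m$ and $N$, as does the bound of Theorem 11. This comparison is only an illustration. Our theorems are asymptotic, those instances need not satisfy our assumptions, and their algorithm is not designed to minimize the number of bids.

## 5. Conclusion

Under (A1)–(A3), an optimal response to $N$ sampled scenarios needs at most $N^{1/3+o(1)}$ bids with high probability, although worst-case instances need a number linear in $N$. The exponent is exact under (R). Short bid lists can therefore arise from exact optimization on data, without any bidding cost or limit on the number of bids.

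Two points are left open. Our bounds on $K_N$ differ by a subpolynomial factor, and we have not proved that $K_N/N^{1/3}$ converges under (R). We have also not proved that the term $\sqrt{\Delta/N}$ in Theorem 11 is necessary.
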